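# BOUNDED CAUSAL EFFICACY AND SHALLOW REGRESSION TREES FOR INDEPENDENT, CENSORED REGRESSORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that the regressors are independent, and that each has probability at least $\alpha$ at both ends of its range. If a regression function has total variation at most $V$ along every monotonic path, then it is within $\epsilon$, in $L^2$, of a regression tree of depth $(V/\epsilon)^{O(\log(1/\alpha))}$. For fixed $\alpha$, this is a polynomial bound that does not involve the number of regressors. Earlier results give exponential bounds, and exponential bounds are unavoidable if the same regressors must be used for every observation. Under the same assumptions, quasi-polynomially many regressors, chosen in $O_\alpha(\log(V/\epsilon))$ rounds, also suffice. This second property characterizes approximately bounded variation, up to quasi-polynomial factors. The proofs rest on a new inequality between variance, monotonic total variation, and influences.

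## 1. INTRODUCTION

Let $f(x)=E(Y\mid X=x)$ be a regression function of $d$ explanatory variables. Stinchcombe (n.d.) attributes the curse of dimensionality to models in which the causal efficacy of the regressors, their power to move $f$, grows with $d$. He measures efficacy by the monotonic total variation,

$$MTV(f)=\sup\sum_k|f(z^k)-f(z^{k-1})|. \tag{1.1}$$

The supremum is over finite sequences in which each coordinate is either non-decreasing or non-increasing. For affine models with random coefficients, he calculates that many regressors can be ignored once efficacy is bounded. For general targets, he suggests that $MTV$, more than smoothness, governs the dependence on $d$.

How many regressors matter when $MTV(f)\le V$ and nothing else is known about $f$? A fixed list that achieves accuracy $\epsilon$ may need to be exponentially long in $V/\epsilon$. The answer changes when the values already seen may determine which regressor is examined next. Call a regressor $\alpha$-censored if both ends of its range have probability at least $\alpha$. Binary, ordinal, and top- and bottom-coded variables are examples.

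> For independent, $\alpha$-censored regressors and fixed $\alpha$, every target with $MTV(f)\le V$ can be predicted to root mean squared error $\epsilon$ by examining, for each observation, a number of regressors that is polynomial in $V/\epsilon$ and independent of $d$.

This is Theorem 2. For balanced binary regressors, the best exponent lies between 2 and 13. Theorem 3 shows that logarithmically many rounds of questions suffice, at a quasi-polynomial cost in their number, and it has a converse.

The closest earlier results bound the sum of the regressors' influences, which is an averaged form of efficacy. They begin with Kahn, Kalai and Linial (1988) and Friedgut (1998).¹ For balanced binary regressors, they give a list of $\exp(O(V^2/\epsilon^2))$ regressors. Example 2 shows that their hypothesis cannot give a polynomial bound, even for trees.

Polynomial bounds on influences are known for functions that already have shallow trees (O'Donnell, Saks, Schramm and Servedio 2005). The recent proof of the Aaronson–Ambainis conjecture gives them for bounded functions with low degree or small fractional certificates (Turturean 2026; Blanc, Docter, Strassle and Tan 2026). Efficacy bounds none of these quantities.² That a target of bounded efficacy is *close* to such a function is a consequence of Theorem 2.

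The main step constructs a random monotonic path that is distributed as $X$ at every instant, and along which $f$ oscillates rapidly unless some regressor is influential. A regressor cannot turn back, so its movement is saved for the times at which it matters.

Section 2 has preliminaries and two benchmarks. Section 3 proves the depth bound, and §4 the characterization. Section 5 shows what fails without adaptivity, censoring, or independence. Complements and conclusions follow.

¹ Austin (2016), Feldman and Vondrák (2016), and Bouyrie (2017) treat real-valued targets. Hatami (2009) uses trees, also of exponential depth. Biau (2026) applies these ideas to monotone regression.

² The indicator of one vertex of $\{0,1\}^d$ has $MTV\le2$. Its depth, degree, and fractional certificate complexity all equal $d$.

## 2. EFFICACY AND INFLUENCE

**2.a. Notation and Preliminaries.** Except in Example 5, $X=(X_1,\dots,X_d)$ has independent components, with laws $\mu_j$ and joint law $\mu$. Targets are Borel functions on a product of subsets of $\mathbb R$ containing the support of $\mu$. The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $c,C$ are positive absolute constants.

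**Definition 1.** For $0<\alpha\le1/2$, $X_j$ is **$\alpha$-censored** if it takes values in an interval $[a_j,b_j]$, $a_j<b_j$, with $P(X_j=a_j)\ge\alpha$ and $P(X_j=b_j)\ge\alpha$. The case $\alpha=1/2$ is that of a **balanced binary** regressor.

**Definition 2.** A **regression tree** asks successive questions of the form "$x_j\le z$?" or "$x_j<z$?", and returns a constant at each leaf. Its **depth** is the largest number of questions on a branch.

Let $X'$ be an independent copy of $X$, and put

$$\Delta_jf=f(X)-f(X_{-j},X_j'),\qquad \tau_j=E|\Delta_jf|.$$

The number $\tau_j$ is the **influence** of $X_j$. A **history**, $H$, records the values of the regressors read so far. For an unread $j$, $\tau_j(H)$ is the influence of $X_j$ when those values are held fixed.

If the range of each regressor is cut into finitely many intervals, called cells, then $\bar f$ denotes the conditional mean of $f$ given the cell indices. Cells of probability zero are merged with a neighbor.

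**Lemma 1.** *Suppose that $MTV(f)\le V$.*

*(i) The values of $f$ lie in an interval of length $V$, and $\sum_j\tau_j\le V$.*

*(ii) The bound $MTV\le V$ survives fixing some regressors, and survives passing to $\bar f$.*

*(iii) If the regressors are $\alpha$-censored and $m\in\mathbb N$, then each range can be cut into at most $2m+1$ cells so that the cell indices are $\alpha$-censored and $\|f-\bar f\|_2^2\le V^2/(4\alpha^2m)$.*

**Proof:** (i) Any two points form a monotonic sequence. So do the points obtained by changing $X$ into $X'$ one coordinate at a time. The $j$'th step of this sequence has expected absolute increment $\tau_j$.

(ii) The first claim is immediate. For the second, draw independent $Z_{j,k}$ from the law of $X_j$ given its $k$'th cell. Then $\bar f(k_1,\dots,k_d)=Ef(Z_{1,k_1},\dots,Z_{d,k_d})$, and every $k\mapsto Z_{j,k}$ is increasing.

(iii) As cells, take the points $a_j$ and $b_j$, the $k/m$ quantiles, and the open intervals between these points. Each open cell $I$ has probability at most $1/m$. Let $Z_I,Z_I'$ be independent draws from it, and put

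$$S=\sum_j\sum_IE|f(X_{-j},Z_I)-f(X_{-j},Z_I')|.$$

The Efron–Stein inequality, applied given the cells, yields $\|f-\bar f\|_2^2\le VS/(2m)$.

Now change $X$ into $X'$ as in (i). Whenever $\{X_j,X_j'\}=\{a_j,b_j\}$, let coordinate $j$ stop at all of its points $Z_I,Z_I'$ on the way. This event has probability at least $2\alpha^2$, and is independent of the other coordinates and of the $Z$'s. Hence $2\alpha^2S\le V$. ∎

**2.b. Two Benchmarks.** Even affine targets require polynomial depth.

**Example 1.** Let $X$ be uniform on $\{-1,1\}^k$, and let $f(x)=\frac V{2k}\sum_jx_j$, so that $MTV(f)=V$. A tree of depth at most $k/2$ leaves at least $k/2$ terms unread. Its mean squared error is therefore at least $V^2/(8k)$. Thus accuracy $\epsilon$ can require depth $c(V/\epsilon)^2$.

Neither a Lipschitz bound nor a bound on $\sum_j\tau_j$ gives polynomial depth. The following is a continuous version of the tribes function of Ben-Or and Linial (1990).

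**Example 2.** Take $N=2^w$ groups of $w\ge4$ regressors, each uniform on $[0,1]$ and then censored at $1/4$ and $3/4$. Let $f$ be the largest of the $N$ within-group minima. Since $\sum_j|\partial_jf|\le1$ almost everywhere, $f$ has Lipschitz constant 1 and $\sum_j\tau_j\le1$.

Suppose that $N/4$ adaptively chosen groups are revealed in full. With probability at least $3/4$, none has a minimum above $1/2$. The largest minimum among the other groups is at most $1/2$ with probability at least $1/4$. It is at least $1/2+1/w$ with probability at least $c$, because $(1-2/w)^w\ge1/16$. The expected conditional variance of $f$ is therefore at least $c/w^2$. Accuracy $\epsilon$ can require depth $2^{c/\epsilon}$.

## 3. DIMENSION INDEPENDENT DEPTH

The regressors are now $\alpha$-censored. Define $\gamma$, $p\in(1,2)$, and $\theta$ by

$$\gamma=\begin{cases}5/16,&\alpha=1/2,\\ 1/(150\log(1/\alpha)),&\alpha<1/2,\end{cases}\qquad \frac2p=1+\gamma,\qquad \theta=p-1. \tag{3.1}$$

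The proof compares two constants. Moving one regressor along a path reduces a second moment by a factor $\rho$. The convexity of $L^p$ lets us track that regressor's importance with a weight $\theta$. The argument closes because $\rho<\theta$.

**3.a. Sweeps.** The first lemma says how a single regressor will move.

**Lemma 2.** *For each $\alpha$-censored law $\nu$, there is a process $\xi(s)$, $0\le s\le1$, with monotone trajectories and with $\xi(s)\sim\nu$ for every $s$, such that*

$$|E\langle h(\xi(s)),k(\xi(s'))\rangle|\le\kappa(s,s')\,\|h\|_{L^p(\nu)}\|k\|_{L^p(\nu)} \tag{3.2}$$

*for all bounded, mean zero, vector-valued $h$ and $k$. The kernel $\kappa$ takes values in $[0,\infty]$ and depends only on $\alpha$. Its integral, $\rho=\iint\kappa$, satisfies*

$$1/\rho-1/\theta\ge1/21. \tag{3.3}$$

**Proof:** If $\alpha=1/2$, use one draw from $\nu$ for $s<1/2$ and an independent draw for $s\ge1/2$. A mean zero function of a fair bit has constant norm. We may therefore take $\kappa=1$ when $s$ and $s'$ are in the same half, and $\kappa=0$ otherwise. Then $\rho=1/2$ and $\theta=11/21$, which gives (3.3).

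For $\alpha<1/2$, let $Z_0,Z_1$ be independent standard Cauchy variables. Each $Z(s)=(1-s)Z_0+sZ_1$ is again standard Cauchy. Put $\xi(s)=\phi(Z(s))$, where $\phi$ is the non-decreasing quantile transform from the Cauchy law to $\nu$. We bound the covariance form of $\xi(s)$ and $\xi(s')$ on $L^1$ and on $L^2$, and then interpolate. Write $u=|s-s'|$.

*The $L^1$ bound.* At either endpoint of $\nu$ we have $|h|\le\|h\|_1/\alpha$, and likewise for $k$. If neither $\xi(s)$ nor $\xi(s')$ is an endpoint, then $|Z(s)|,|Z(s')|\le\cot(\pi\alpha)$. In this region each marginal density is at least $\sin^2(\pi\alpha)/\pi\ge4\alpha^2/\pi$, while the joint density is at most $1/(\pi^2u)$. Allowing for the product of the means, the covariance form has norm at most

$$1+\frac2\alpha+\frac1{16\alpha^4u}\le\frac1{\alpha^4u}\quad\text{on }L^1\times L^1.$$

*The $L^2$ bound.* On $L^2\times L^2$, the norm is at most

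$$\beta=\sqrt{(1-s)(1-s')}+\sqrt{ss'}\le1.$$

This is a case of the maximal correlation formula of Chang and Chen (2024). Here is a direct argument. Last and Penrose (2011, Theorem 1.1) prove that square integrable functions of a Poisson process satisfy

$$\operatorname{Cov}(F,G)=\sum_{n\ge1}\frac1{n!}\langle T_nF,T_nG\rangle.$$

Here $T_nF$ is the expected $n$-fold difference of $F$ under the addition of points, and the inner product uses the $n$'th power of the intensity measure.

Represent $Z_0,Z_1$ as the principal value sums of two independent Poisson processes, each with intensity $\lambda(dy)=dy/(\pi y^2)$. Adding $y$ to process $i$ adds $c_iy$ to $Z(s)$, where $(c_0,c_1)=(1-s,s)$. For scalar $F=h(\xi(s))$, it follows that

$$T_nF=h_n(c_{i_1}y_1,\dots,c_{i_n}y_n)$$

for a function $h_n$ that does not depend on $s$. Since $\int g(cy)^2\lambda(dy)=c\int g^2d\lambda$, we get $\operatorname{Var}F=\sum_n\|h_n\|^2/n!$. For $G=k(\xi(s'))$, the same scaling and Cauchy–Schwarz give

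$$|\langle T_nF,T_nG\rangle|\le\beta^n\|h_n\|\|k_n\|.$$

Summing over $n$, and then over the components of vector-valued $h$ and $k$, proves the bound.

*Interpolation.* Both bounds hold for complex vectors. The Riesz–Thorin theorem gives (3.2) with $\kappa=\beta^{1-\gamma}(\alpha^4u)^{-\gamma}$. We have $\iint\beta=8/9$ and $\iint u^{-1/2}=8/3$. Using $\beta^{1-\gamma}\le\beta^{1-2\gamma}$ and Hölder's inequality,

$$\rho\le\alpha^{-4\gamma}(8/9)^{1-2\gamma}(8/3)^{2\gamma}=\tfrac89(9/\alpha^4)^\gamma\le\tfrac89e^{0.05}<0.935.$$

Also $\theta\ge1-2\gamma>0.98$, and (3.3) follows. ∎

Call such a process a **sweep**.

**3.b. Weights.** A regressor can matter because it moves $f$, or because it changes how much later regressors matter. The following recursion records both effects.

Fix $f$ with $MTV(f)\le V$, and let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Write $E_j$ for integration over $x_j$. Start with $M_d=fe_0$, and for $j=d,\dots,1$ define

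$$D_j=M_j-E_jM_j,\qquad W_j=(E_j|D_j|^p)^{1/p},\qquad M_{j-1}=E_jM_j+\sqrt\theta\,W_je_j. \tag{3.4}$$

All of these functions are bounded. The vectors $M_j$ and $D_j$ depend on $x_1,\dots,x_j$, and the scalar $W_j$ depends on $x_1,\dots,x_{j-1}$.

For $i\ge1$, component $i$ of $M_j$ is $\sqrt\theta\,E(W_i\mid x_1,\dots,x_j)$ when $j<i$, and is zero otherwise. Telescoping each component gives

$$\sum_jD_j=(f-Ef)e_0+\sqrt\theta\sum_i(W_i-EW_i)e_i. \tag{3.5}$$

The next lemma is a vector form of the convexity inequality of Ricard and Xu (2016).

**Lemma 3.** *Every bounded random vector $Z$ satisfies $|EZ|^2+\theta\|Z-EZ\|_p^2\le\|Z\|_p^2$.*

**Proof:** Put $b=Z-EZ$ and $z_t=EZ+tb$. By appending a small constant coordinate to $Z$ and later letting it vanish, we may assume that $|z_t|$ is bounded away from zero. Let $N(t)=E|z_t|^p$ and $\psi=N^{2/p}$. Since $Eb=0$, we have $\psi'(0)=0$. The Hessian of $|z|^p$ is at least $p(p-1)|z|^{p-2}$ times the identity. Therefore

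$$\psi''\ge2\theta N^{2/p-1}E\big(|z_t|^{p-2}|b|^2\big)\ge2\theta\|b\|_p^2,$$

where the second step is Hölder's inequality. Integrate twice. ∎

Despite the feedback in (3.4), each weight is controlled by its own regressor's effect on $f$.

**Lemma 4.** *For every $j$, $EW_j\le\|\Delta_jf\|_p$.*

**Proof:** We show by downward induction on $j$ that, for any two values $y,y'$ of the first $j$ regressors,

$$|M_j(y)-M_j(y')|\le\|f(y,X_{>j})-f(y',X_{>j})\|_p. \tag{3.6}$$

This is an equality at $j=d$. Suppose that it holds at $j$. Take values $y,y'$ of the first $j-1$ regressors, and put $Z=M_j(y,X_j)-M_j(y',X_j)$. The triangle inequality in $L^p$ gives $|W_j(y)-W_j(y')|\le\|Z-EZ\|_p$. Since $Z$ is orthogonal to $e_j$, Lemma 3 gives

$$|M_{j-1}(y)-M_{j-1}(y')|^2\le|EZ|^2+\theta\|Z-EZ\|_p^2\le\|Z\|_p^2.$$

Applying the inductive hypothesis inside the last norm proves (3.6) at $j-1$.

Finally, Jensen's inequality gives $W_j(y)^p\le E|M_j(y,X_j)-M_j(y,X_j')|^p$. Apply (3.6) and average over $y$ to get $\|W_j\|_p\le\|\Delta_jf\|_p$. ∎

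**3.c. The Path.** Take independent sweeps $\xi_1,\dots,\xi_d$ for $\mu_1,\dots,\mu_d$, and let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$. We construct $x(t)$, $0\le t\le1$, one coordinate at a time. Given the trajectories of the first $j-1$ coordinates, put

$$w_j(t)=W_j(x_{<j}(t)),\quad A_j=\int_0^1w_j,\quad s_j(t)=\frac1{A_j}\int_0^tw_j,\quad x_j(t)=\xi_j(s_j(t)). \tag{3.7}$$

If $A_j=0$, use $s_j(t)=t$. Thus each regressor moves through its sweep at a speed proportional to its current weight.

The path is monotonic. Since $s_j$ is $\mathcal F_{j-1}$-measurable, $x_j(t)$ has law $\mu_j$ given $\mathcal F_{j-1}$. Hence $x(t)\sim\mu$ for every $t$, and $EA_j=EW_j$.

**Lemma 5.** *Let $g(t)=f(x(t))-Ef$. For every non-random partition of $[0,1]$ into intervals $I_1,\dots,I_K$,*

$$\sum_kE\Big(\int_{I_k}g\Big)^2\le21\sum_j\|\Delta_jf\|_p^2.$$

**Proof:** For an interval $I$, let $G_j(I)=\int_ID_j(x_{\le j}(t))\,dt$. These are martingale differences for $(\mathcal F_j)$, so they are orthogonal. By (3.2),

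$$E\big(|G_j(I)|^2\mid\mathcal F_{j-1}\big)\le\int_I\int_I\kappa(s_j(t),s_j(t'))\,w_j(t)w_j(t')\,dt\,dt'.$$

Times at which $w_j$ vanishes contribute zero. When $A_j>0$, the map $s_j$ carries the measure $w_j(t)\,dt/A_j$ to Lebesgue measure. Since $\kappa\ge0$,

$$\sum_kE|G_j(I_k)|^2\le\rho\,EA_j^2. \tag{3.8}$$

Put $S=\sum_jEA_j^2$ and $U=\sum_j(EW_j)^2$. Integrate (3.5) along the whole path, and keep components $1,\dots,d$. Orthogonality and (3.8), for the one-interval partition, give

$$\theta(S-U)=\theta\sum_i\operatorname{Var}A_i\le\sum_jE|G_j([0,1])|^2\le\rho S.$$

By (3.3), this rearranges to

$$\rho S\le\frac{U}{1/\rho-1/\theta}\le21U.$$

Now integrate (3.5) over each $I_k$, and keep component 0. By orthogonality and (3.8), the sum in the lemma is at most $\rho S$. Lemma 4 bounds $U$. ∎

**3.d. Results.** Lemma 5 says that small influences force $f$ to average out over short stretches of the path. Its mean square does not shrink, so it must oscillate.

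**Theorem 1.** *Let the regressors be independent and $\alpha$-censored, let $MTV(f)\le V$, and let $\sigma^2=\operatorname{Var}f(X)$. With $\gamma$ and $p$ as in (3.1),*

$$\sigma^4\le32\,V^2\sum_j\|\Delta_jf\|_p^2\le32\,V^{4-\gamma}\max_j\tau_j^\gamma. \tag{3.9}$$

**Proof:** Assume that $\sigma>0$, and cut $[0,1]$ into $K$ equal intervals. The oscillations of $g$ on these intervals sum to at most $V$. On each interval, the variance of $g$ over time is at most a quarter of its squared oscillation. Hence

$$\int_0^1g^2\le K\sum_k\Big(\int_{I_k}g\Big)^2+\frac{V^2}{4K}.$$

The left side has expectation $\sigma^2$. Take $K=\lceil V^2/(2\sigma^2)\rceil$. Since $\sigma^2\le V^2/4$, we have $K\le3V^2/(4\sigma^2)$. Lemma 5 then gives

$$\frac{\sigma^2}2\le\frac{3V^2}{4\sigma^2}\cdot21\sum_j\|\Delta_jf\|_p^2,$$

which proves the first inequality. For the second, $|\Delta_jf|\le V$ implies $\|\Delta_jf\|_p^2\le V^{1-\gamma}\tau_j^{1+\gamma}$, and $\sum_j\tau_j\le V$. ∎

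Theorem 1 continues to apply after any history. This permits the greedy construction used by Aaronson and Ambainis (2014).

**Lemma 6.** *Let the regressors also be finite-valued, let $MTV(f)\le1$, and let $0<\eta\le1/2$. There is a rule that reads at most*

$$n(\eta)\le C(5/\eta)^{4/\gamma}\log(1/\eta)$$

*regressors, one at a time, and whose conditional mean prediction $T$ satisfies $\|f-T\|_2\le\eta$.*

**Proof:** Stop when the conditional standard deviation of $f$ falls below $\eta/2$. Otherwise read a regressor with the largest $\tau_j(H)$. By Theorem 1, this influence is at least $\tau_0=(\eta^4/512)^{1/\gamma}$.

The sum of the influences of the unread regressors lies in $[0,1]$. Reading $j$ lowers its conditional expectation by exactly $\tau_j(H)$. From any history, the expected number of further readings is therefore at most $1/\tau_0$. By Markov's inequality, each block of $\lceil2/\tau_0\rceil$ readings ends the process with conditional probability at least $1/2$.

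Truncate after $\lceil2\log_2(1/\eta)\rceil$ blocks. The probability of truncation is at most $\eta^2$, and conditional variances are at most $1/4$. The mean squared error is at most $\eta^2/4+\eta^2/4$. ∎

**Theorem 2.** *Let the regressors be independent and $\alpha$-censored, let $MTV(f)\le V$, and let $0<\epsilon\le V/2$. There is a regression tree $T$ with $\|f-T\|_2\le\epsilon$ and depth at most*

$$(V/\epsilon)^{C\log(1/\alpha)}.$$

*For balanced binary regressors, depth $C(V/\epsilon)^{13}$ suffices.*

**Proof:** Scale so that $V=1$. Lemma 1(iii), with $m=\lceil(\alpha\epsilon)^{-2}\rceil$, gives $\|f-\bar f\|_2\le\epsilon/2$. Apply Lemma 6 to $\bar f$ with $\eta=\epsilon/2$. Reading a cell index takes at most $\lceil\log_2(2m+1)\rceil$ threshold questions. The first bound follows because $4/\gamma\le600\log(1/\alpha)$ and $1/\epsilon\ge2$. In the balanced binary case no cells are needed, and $4/\gamma=12.8$. ∎

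For uniform regressors, a Lipschitz bound can take the place of censoring. This covers targets for which both of Stinchcombe's norms are bounded.

**Corollary 1.** *Let $X$ be uniform on $[-1,1]^d$. If $f$ has Euclidean Lipschitz constant $B$, $MTV(f)\le V$, and $0<\epsilon\le V/2$, then $f$ is within $\epsilon$, in $L^2$, of a tree of depth $(V/\epsilon)^{C\log(2+B/\epsilon)}$.*

**Proof:** Cut each range into $m=2+\lceil2B/\epsilon\rceil$ equal cells. The Poincaré inequality on cubes gives $\|f-\bar f\|_2\le2B/(\pi m)\le\epsilon/2$. The cell indices are $(1/m)$-censored, so Theorem 2 applies to $\bar f$. ∎

## 4. A CHARACTERIZATION OF BOUNDED EFFICACY

Shallow trees can have large efficacy. Consider a complete tree of depth $k$ that asks about a different bit at every node and returns the last answer. A monotonic path can visit its leaves from left to right, so its $MTV$ is at least $2^k-1$. Targets of bounded efficacy have the further property that they need very few rounds of adaptation.

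**4.a. Surveys.**

**Definition 3.** A **survey** with $r$ **waves** and **size** $q\ge2$ cuts each regressor's range into at most $q$ fixed cells. In each wave it asks for the cells of at most $q$ regressors, chosen using the answers from earlier waves. It then returns a function of the answers.

**Theorem 3.** *(i) Under the hypotheses of Theorem 2, $f$ is within $\epsilon$, in $L^2$, of a survey with at most $C_\alpha\log(V/\epsilon)$ waves and size at most $\exp(C_\alpha\log^2(V/\epsilon))$. The constant $C_\alpha$ depends only on $\alpha$.*

*(ii) A survey with $r$ waves, size $q$, and values in $[0,1]$ has $MTV\le q^{2r}$.*

Thus, for independent, $\alpha$-censored regressors, approximation by targets of bounded efficacy and approximation by short surveys are equivalent, up to quasi-polynomial factors. To state this exactly, let $f$ take values in $[0,1]$. Let $V_\epsilon$ be the infimum of $MTV$ over functions within $\epsilon$ of $f$. Let $\Lambda_\epsilon$ be the least value of $r\log q$ over surveys within $\epsilon$ of $f$. Theorem 3 gives

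$$\log V_\epsilon\le2\Lambda_\epsilon,\qquad \Lambda_{2\epsilon}\le C_\alpha^2\log^3(2+V_\epsilon/\epsilon). \tag{4.1}$$

**4.b. Proof of Theorem 3.** For (ii), take a stretch of a monotonic path on which the answers to the first $\ell$ waves are constant. The next wave's answers change at most $q(q-1)$ times on this stretch, so they cut it into at most $q^2$ pieces. By induction, the output is constant on each of at most $q^{2r}$ stretches.

For (i), scale so that $V=1$. By Lemma 1, it is enough to reach accuracy $\epsilon/2$ for finite-valued regressors. We will show that every wave doubles the number of times that a monotonic path can collect whatever influence remains.

*Step 1: The survey.* Fix a small $\eta$, to be chosen at the end. Let $T$ and $n=n(\eta)$ be as in Lemma 6, and put

$$r=\lceil\log_2(1/\eta)\rceil,\qquad L=2^{r+1}n/\eta,\qquad \delta_\ell=\eta L^{\ell-r-1}.$$

Starting from the empty history $H_0$, wave $\ell$ reads

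$$J_\ell=\{j\text{ unread}:\tau_j(H_{\ell-1})\ge\delta_\ell\}.$$

By Lemma 1, $|J_\ell|\le1/\delta_1$. We define waves $1,\dots,r+1$, although the final survey uses only the first $r$.

While $j$ is unread, $\tau_j(H_\ell)$ agrees with the non-negative martingale $E(\phi_j(X)\mid H_\ell)$, where $\phi_j(x)=E|f(x_{-j},X_j)-f(x_{-j},X_j')|$. The maximal inequality therefore gives, for $j\notin J_1\cup\dots\cup J_k$,

$$P(j\text{ is read after wave }k\mid H_{k-1})\le\delta_k/\delta_{k+1}=1/L. \tag{4.2}$$

*Step 2: A monotonic sequence.* Take a complete binary tree of depth $r+1$, with its leaves ordered from left to right. We attach a point $x^t$ to each leaf $t$. Each internal node marks the gap between its left and right subtrees.

Give every regressor two independent draws, $X_j^0$ and $X_j^1$. If a node **owns** $j$, then every leaf of the whole tree to the left of that node's gap receives $X_j^0$, and every leaf to the right receives $X_j^1$. A regressor that is never owned equals $X_j^0$ at all leaves. Whatever the ownership, the sequence $(x^t)$ is monotonic.

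Ownership is assigned in waves. The nodes of depth $\ell-1$ act in wave $\ell$. All earlier owners have smaller depth, so the leaves below an acting node agree on all owned regressors and share a history $H_{\ell-1}$. The node requests the corresponding set $J_\ell$. Each requested regressor without an owner goes to the leftmost node requesting it. Its two draws are then revealed.

Let $\mathcal G_\ell$ be generated by the draws revealed through wave $\ell$. The assignments in wave $\ell$ are $\mathcal G_{\ell-1}$-measurable. Which draw a leaf receives is always settled before either draw is revealed. Revealing the draws in order therefore gives the following fact.

> **(F)** Condition on $\mathcal G_{k-1}$. For each regressor unowned before wave $k$, look at its value at one specified leaf or, if it is assigned in wave $k$, at both of its draws. The values seen are independent, with their original laws.

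In particular, every $x^t$ has law $\mu$. The histories along the branch to $t$ are those of the survey run on $x^t$.

*Step 3: Conflicts rarely matter.* Let $\mathcal B_t$ be the event that $T$, run on $x^t$, reads a regressor owned by a node that is not an ancestor of $t$. We claim that

$$P(\mathcal B_t)\le\eta. \tag{4.3}$$

Fix a terminal history $\omega$ of $T$, with set of read regressors $R$, so that $|R|\le n$. Write $x\in\omega$ if $x$ agrees with $\omega$.

Suppose that $x^t\in\omega$ and that $\mathcal B_t$ occurs. Among the members of $R$ owned by non-ancestors of $t$, choose one assigned earliest. Let $t'$ be a leaf below its owner. Let $u$ be the last common ancestor of $t$ and $t'$, and let $k$ be the wave in which $u$ acts. The owner acts after wave $k$, so both of the following hold.

- (a) Every member of $R$ assigned in waves $1,\dots,k$ is owned by $u$ or by an ancestor of $u$.
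- (b) The survey run on $x^{t'}$ reads a member of $R$ after wave $k$.

Now fix $t'\ne t$, and with it $u$ and $k$. Let $H=H_{k-1}$ be the history at $u$. Event (a) is $\mathcal G_{k-1}$-measurable. On (a), the set $R$ has three parts: those already read in $H$, a part $R_1$ owned by $u$, and a part $R_2$ still unowned after wave $k$.

The leaves $t$ and $t'$ receive different draws on $R_1$. Event (b) says that the survey on $x^{t'}$ reaches $R_2$, and this is determined by the coordinates of $x^{t'}$ outside $R_2$. By (F), on (a),

$$P(x^t\in\omega,\ \text{(b)}\mid\mathcal G_{k-1})=\pi(H)\,P(\text{(b)}\mid\mathcal G_{k-1}),$$

where $\pi(H)=P(X\in\omega\mid H)$.

Both $H$ and (b) are functions of $x^{t'}$, which has law $\mu$. Dropping the restriction to (a) on the right and using (4.2),

$$P(x^t\in\omega,\ \text{(a)},\ \text{(b)})\le E\big[\pi(H)1_{\text{(b)}}\big]\le P(X\in\omega)\,n/L.$$

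Summing over $\omega$ and $t'$ gives $P(\mathcal B_t)\le2^{r+1}n/L=\eta$.

*Step 4: Little influence remains.* Let $v$ be a node of depth $r$, with leaves $t$ and $t^+$. Let $\tau^*$ be the largest influence remaining after its history $H_r$, attained at $j^*$. Obtain $y$ from $x^t$ by replacing coordinate $j^*$ with a new independent draw. If no regressor is unread, put $\tau^*=0$ and $y=x^t$. Then $y\sim\mu$, and

$$\tau^*=E\big(|f(x^t)-f(y)|\ \big|\ H_r\big).$$

The event $\tau^*<\eta$ contributes at most $\eta$ to $E|f(x^t)-f(y)|$. On its complement, $v$ requests $j^*$, and there are two cases.

Suppose first that $v$ owns $j^*$, a $\mathcal G_r$-measurable event. The points $x^t$ and $x^{t^+}$ have independent draws on the regressors owned by $v$, and agree elsewhere. Given $\mathcal G_r$, the pairs $(y,x^{t^+})$ and $(x^t,x^{t^+})$ therefore have the same law. By the triangle inequality, this case contributes at most $2E|f(x^t)-f(x^{t^+})|$.

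Suppose instead that another node owns $j^*$. That node is not an ancestor of $t$, because $j^*$ is unread in $H_r$. Hence $T(x^t)\ne T(y)$ implies $\mathcal B_t$. The values of $T$ lie in an interval of length 1, so this case contributes at most $2\|f-T\|_1+P(\mathcal B_t)\le3\eta$.

We have shown that

$$E\tau^*\le4\eta+2E|f(x^t)-f(x^{t^+})|.$$

The left side is the same for all $2^r$ choices of $v$. The increments on the right belong to one monotonic sequence, so they sum to at most 1. Averaging over $v$ gives $E\tau^*\le6\eta$.

Theorem 1, applied after $H_r$, and Jensen's inequality now give

$$E\operatorname{Var}(f\mid H_r)\le\sqrt{32}\,(6\eta)^{\gamma/2}.$$

Choose $\eta$ to make the right side equal to $\epsilon^2/4$. Then $r$, $\log(1/\eta)$, and $\log L$ are all $O_\alpha(\log(1/\epsilon))$. Each wave reads at most $L^r/\eta$ regressors, and the number of cells is $O_\alpha(\epsilon^{-2})$. ∎

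## 5. EXAMPLES

**5.a. Adaptivity.** The following is the standard pointer chasing construction (e.g. Nisan and Wigderson 1993).

**Example 3.** Take $r\ge2$ tables of $2^k$ entries each. An entry in the first $r-1$ tables consists of $k$ fair bits, and names an entry in the next table. An entry in the last table is one fair bit. Start from a fixed entry of the first table, and let $f$ be the bit reached. The count in Theorem 3(ii) gives $MTV(f)\le2(k+1)^{r-1}$.

Consider a survey with $r-1$ waves that reads at most $N$ bits in all. Suppose that the relevant entry of table $i$ is untouched before wave $i$. Its content is then independent of all requests through wave $i$. Those requests touch the relevant entry of table $i+1$ with probability at most $N2^{-k}$. Hence the mean squared error is at least $1/8$ unless $(r-1)N>2^{k-1}$.

Taking $r=2$ and multiplying $f$ by $3\epsilon$ shows that a fixed list may need $2^{cV/\epsilon}$ regressors. Taking $k=r^3$ shows that, at constant accuracy, surveys of the size in Theorem 3 may need $c\log V/\log\log V$ waves.

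**5.b. Censoring.**

**Example 4.** Let $X$ be uniform on $[0,1]^d$, and let $f$ be the indicator of $[0,1-1/d]^d$. A monotonic path enters and leaves a box at most once, so $MTV(f)\le2$. After $d/2$ readings, the expected conditional variance is still at least $c$. Some condition on the tails, or on the target's behavior in them, is therefore needed.

Replace each $X_j$ by the indicator that it exceeds $1-1/d$. This makes the regressors $\alpha$-censored with $\alpha=1/d$. For any exponent with $2/p=1+\gamma\le2$, we then have $\sum_j\|\Delta_jf\|_p^2\le4\alpha^\gamma$. Thus the order $1/\log(1/\alpha)$ of $\gamma$ in Theorem 1 cannot be improved.

**5.c. Independence.**

**Example 5.** For some $\delta>0$ and all large $d$, random linear codes give subspaces $\mathcal C_0\subset\mathcal C\subset\{0,1\}^d$, of index two, with the following properties. Distinct points of $\mathcal C$ differ in at least $\delta d$ places. Any $\lfloor\delta d\rfloor$ coordinates of a random point of $\mathcal C_0$ are independent fair bits.

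Let $X$ be uniform on $\mathcal C$, and let $f$ be the Hamming distance to $\mathcal C_0$, divided by $d$. Then $MTV(f)\le1$. The function is zero on one coset and at least $\delta$ on the other. The leaf reached by a tree of depth $\lfloor\delta d\rfloor$ is independent of the coset, so the tree's error is at least $\delta/2$.

## 6. COMPLEMENTS

**6.a. Approximation and Estimation.** Theorems 2 and 3 concern approximation error. They limit what must be measured about each observation, and they do not give polynomial sample sizes. No such sample size bound is possible.

Every function of $k$ fair bits with values in $\{0,V/k\}$ has $MTV\le V$. Choose its values independently at random. With at most $2^{k-1}$ observations, at least half of these values are unseen, and the expected squared error is at least $V^2/(8k^2)$. The sample size can therefore need to be exponential in $V/\epsilon$.

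**6.b. Colorings of the Cube.** For $f:\{0,1\}^d\to\{0,1\}$, $MTV(f)$ is the largest number of color changes along a geodesic. Equivalently, it is the maximum alternation over shifts of $f$. Dinesh and Sarma (2018) study the corresponding minimum.

Suppose that $f$ is balanced under the uniform law, and that all of its influences are at most $\tau$. Here $\|\Delta_jf\|_p^2=\tau_j^{21/16}$, so Theorem 1 and Lemma 1 give

$$\tfrac1{16}\le32\,MTV(f)^3\,\tau^{5/16}.$$

Some geodesic therefore changes color at least $\tau^{-1/10}/8$ times. The Kahn–Kalai–Linial theorem gives $c\log(1/\tau)$.

**6.c. Open Questions.**

1. For balanced binary regressors, is the true depth of order $(V/\epsilon)^2$, as in Example 1?
2. Can the depth be made polynomial in $V/\epsilon$ and $1/\alpha$ together? Example 4 rules out the corresponding improvement of Theorem 1, but not of Theorem 2.
3. Can polynomial size and logarithmically many waves be achieved at the same time?

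## 7. CONCLUSIONS

For independent, censored regressors, the affine intuition that bounded efficacy leaves few important regressors extends to arbitrary targets. The important regressors may differ from one observation to the next. Once this is allowed, their number is polynomial in $V/\epsilon$ for each fixed censoring level.

Lipschitz bounds and bounds on average influence do not have this consequence. A bound on monotonic total variation does, and up to quasi-polynomial factors it amounts to approximation by a short survey. In this setting, these results give a precise form to Stinchcombe's suggestion that variation, more than smoothness, controls the complexity of a regression function.

## REFERENCES

Aaronson, S. and A. Ambainis (2014). The need for structure in quantum speedups. *Theory of Computing* 10, 133–166.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel Journal of Mathematics* 211. arXiv:1309.3315.

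Ben-Or, M. and N. Linial (1990). Collective coin flipping. In S. Micali (ed.), *Randomness and Computation*.

Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Blanc, G., J. Docter, C. Strassle and L.-Y. Tan (2026). Proof of the Aaronson–Ambainis conjecture: An exposition. arXiv:2611.11626.

Bouyrie, R. (2017). An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753.

Chang, Y. and Q. Chen (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.

Dinesh, K. and J. Sarma (2018). Sensitivity, affine transforms and quantum communication complexity. arXiv:1808.10191.

Feldman, V. and J. Vondrák (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing* 45. arXiv:1307.3301.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 27–35.

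Hatami, H. (2009). Decision trees and influences of variables over product probability spaces. *Combinatorics, Probability and Computing* 18, 357–369.

Kahn, J., G. Kalai and N. Linial (1988). The influence of variables on Boolean functions. *Proceedings of the 29th FOCS*, 68–80.

Last, G. and M. D. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields* 150, 663–690.

Nisan, N. and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22, 211–219.

O'Donnell, R., M. Saks, O. Schramm and R. Servedio (2005). Every decision tree has an influential variable. *Proceedings of the 46th FOCS*, 31–39.

Ricard, É. and Q. Xu (2016). A noncommutative martingale convexity inequality. *Annals of Probability* 44, 867–882.

Stinchcombe, M. B. (n.d.). Causal efficacy and the curse of dimensionality. Manuscript.

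Turturean, D. (2026). A proof of the Aaronson–Ambainis conjecture. arXiv:2611.09773.
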